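# Efficient estimation of the partly linear additive Cox model with moving covariates and no smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cox's estimator is efficient although the baseline hazard is an arbitrary function of time. We show that this freedom extends to any fixed number of additive effects of time-dependent covariates, provided that the covariates move. The log baseline hazard and the additive components are assumed only to be measurable and bounded. The design must be bounded and nondegenerate, and the covariate paths must satisfy an averaging inequality, all with a known constant. We verify the inequality for a class of smooth monotone paths with random intercepts and slopes, and for a class of elliptic diffusions. Under these conditions a single estimator of the regression parameter has risk of order $n^{-1/2}$ uniformly over the model. At every parameter value it is asymptotically normal and attains the information bound, and its variance can be estimated consistently. For straight paths whose slopes are dominated by a compactly supported law, uniformly consistent estimation without smoothness is possible if and only if that law charges no hyperplane. The construction is theoretical and is not a practical algorithm.

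*Key words and phrases.* Additive regression, generic chaining, information bound, maximum entropy, time-dependent covariates, velocity averaging.

## 1. Introduction

With time-dependent covariates $W(t)=(W_1(t),\dots,W_J(t))$, the partly linear additive Cox model specifies the hazard

$$\lambda_0(t)\exp\{X'\beta+\phi_1(W_1(t))+\cdots+\phi_J(W_J(t))\}.\tag{1.1}$$

The parameter of interest is $\beta\in R^d$, typically a treatment effect. The $W_j$ may be biomarkers or cumulative exposures. The model contains $J+1$ unknown functions, and existing theory treats them very differently. The partial likelihood of Cox (1972) removes $\lambda_0$ without smoothness and without loss of information [Andersen and Gill (1982), Begun, Hall, Huang and Wellner (1983)]. The $\phi_j$ are assumed smooth, so that they can be estimated faster than $n^{-1/4}$. We ask whether this difference is necessary.

For time-independent $W$, Huang (1999) extended the information calculation of Sasieni (1992) and proved that a spline estimator attains the bound. He assumed that the $\phi_j$ have Hölder exponent above $1/2$ and that the design density is differentiable. He left time-dependent covariates open. His Section 6 identifies what they would require: a new projection calculation, and a maximal inequality for integrals along the paths.

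Later work on time-dependent covariates also relies on smoothness. Huang, Kooperberg, Stone and Truong (2000) use splines, and Linton, Nielsen and van de Geer (2003) use marginal integration. The smooth backfitting of Hiabu, Mammen, Martínez-Miranda and Nielsen (2021) assumes two derivatives of both the hazard and the exposure density. Van den Berg, Janys, Mammen and Nielsen (2014) treat semiparametric marker-dependent hazards by kernel smoothing. Efron (2002) handles two time scales by parametric modeling. For fixed covariates, efficiency has also been obtained under compositional smoothness [Zhong, Mueller and Wang (2022)] and under shape restrictions [Lang, Liu and Qin (2024)]. The examples of Ritov and Bickel (1990) and Robins and Ritov (1997) suggest that some such restriction is unavoidable.

We show that it can be replaced by a condition on how the covariates move. For every fixed $J$, under the boundedness and averaging conditions (C1)–(C3) below, $\beta$ is estimable at rate $n^{-1/2}$ uniformly over all measurable $\log\lambda_0,\phi_1,\dots,\phi_J$ with a given bound. The same estimator is efficient at each of them. No smoothness is imposed on the dependence of $X$ on the path, and no rate of $L_2$ convergence is needed for any component. We know of no earlier result of this kind. A condition on the motion cannot be omitted. For straight paths, the exact obstruction to uniform consistency is a linear combination of $t,W_1(t),\dots,W_J(t)$ that stays constant with positive probability.

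The proof has three parts, each of which builds on an idea from elsewhere.

1. The expected exposure, viewed as a multilinear form on $J+1$ copies of $L_2$, can be estimated in norm at rate $n^{-1/2}$. We combine the averaging inequality with chained medians of means, a device of Bartl and Mendelson (2025).
2. The likelihood equations are globally stable in a weak norm. They form a multimarginal Schrödinger system with an extra finite-dimensional parameter, and we solve them by continuation, in the spirit of Carlier and Laborde (2020). For a known nonsmooth kernel and two marginals, root-$n$ behavior of such systems was found by González-Sanz and Hundrieser (2023) and Rigollet and Stromme (2025). Here the kernel is unknown.
3. Among approximate solutions we choose one of maximum entropy. As in Borwein and Lewis (1991), this turns weak convergence into strong convergence. The remainder of a one-step estimator is then a weak error of order $n^{-1/2}$ times a strong error tending to zero.

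Section 2 defines the estimator and Section 3 states the results. Section 4 calculates the information bound and proves the stability inequality. Section 5 proves the remaining theorems, and Section 6 discusses their limits. The Appendix treats the exposure and the two classes of paths.

## 2. Definition of the estimator

Let $X\in[-1,1]^d$ be time-independent, and let $W$ be a continuous adapted process in $R^J$, $J\ge1$. A subject is observed up to a stopping time $T\le1$. Write $U(t)=(t,W(t))$, with coordinates $U_0,\dots,U_J$. The model is imposed only while $U(t)$ lies in $D=(0,1)^{J+1}$. Let $\Delta=1$ if the subject fails at $T$ and $U(T)\in D$, and $\Delta=0$ otherwise. Put

$$Y(t)=1\{T\ge t,\ U(t)\in D\},\qquad N(t)=\Delta1\{T\le t\}.$$

We observe $n\ge12$ independent subjects. Discarding at most two, we take $n$ divisible by three.

For $\theta=(\beta,\lambda_0,\dots,\lambda_J)$, where $\lambda_j=e^{\phi_j}$ for $j\ge1$, let

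$$e_\theta(x,u)=e^{x'\beta}\prod_{j=0}^J\lambda_j(u_j).$$

We normalize by $\int_0^1\lambda_j=1$ for $j\ge1$. Let $\Theta(K)$ be the set of $\theta$ with $|\beta|_\infty\le K$ and measurable $\lambda_j:(0,1)\to[1/K,K]$. The exposure and failure measures are

$$\mu(F)=E\int_0^1Y(t)F(X,U(t))\,dt,\qquad \nu(F)=E\,\Delta F(X,U(T)).$$

Let $\mathcal L$ be the space of functions $G=x'b+\sum_{j=0}^Jg_j(u_j)$ with $g_j\in L_2(0,1)$. Using the representation in which $\int g_j=0$ for $j\ge1$, put $|G|_p=|b|+\sum_j\|g_j\|_p$. Let $\mathcal L_\infty$ be the subspace on which $|G|_\infty<\infty$.

Fix $K\ge1$. Let $\mathcal M$ be the class of measures $m$ on $[-1,1]^d\times D$ whose $u$-marginal has a density with values in $[1/K,K]$, and which satisfy

$$m(G^2)\ge|b|^2/K\qquad\text{for all }G\in\mathcal L.\tag{2.1}$$

The construction uses constants $K_1,\dots,K_4\ge1$, specified in Sections 4 and 5. These, and the generic constant $C$, depend only on $(K,d,J)$. For a multi-index $k$ let $\gamma_k=(2K_2)^{|k|}/k!$. Let $\mathcal T$ be the set of products $\prod_jg_j(u_j)$ with all $\|g_j\|_2\le1$, and define

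$$\|m-\bar m\|_*=\sum_k\gamma_k\sup_{F\in\mathcal T}|(m-\bar m)(x^kF)|.$$

If $a(x)=x^le^{x'\beta}$ with $|l|\le2$ and $|\beta|_\infty\le K_2$, the Taylor coefficients of $a$ are bounded by $C\gamma_k$. Therefore

$$\Big|(m-\bar m)\Big(a\prod_jg_j\Big)\Big|\le C\|m-\bar m\|_*\prod_j\|g_j\|_2.\tag{2.2}$$

Split the sample into three equal parts.

**Step 1.** From the first part compute the estimator $\tilde\mu\in\mathcal M$ of Lemma A.2. Let $f_k$ be the density of the $u$-marginal of $x^kd\tilde\mu$, chosen so that $|f_k|\le K$. Write $u_{-j}$ for the coordinates other than $u_j$. Let $\Psi_j$ be the class of functions

$$u_j\mapsto c_1+c_21_{(0,s]}(u_j)+\sum_k\gamma_k\int f_k(u)F_k(u_{-j})\,du_{-j},$$

where $|c_1|,|c_2|\le1$, $0\le s\le1$ and $\|F_k\|_2\le1$. Our test functions form the uniformly bounded class

$$\mathcal U=\{x_1,\dots,x_d\}\cup\bigcup_{j=0}^J\big\{\psi/\max(\bar\psi,1/K_3):\psi,\bar\psi\in\Psi_j\big\}.$$

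**Step 2.** Let $\nu_n$ be the empirical version of $\nu$ in the second part, and put

$$\Gamma_n(\bar\theta)=\sup_{H\in\mathcal U}|\nu_n(H)-\tilde\mu(He_{\bar\theta})|,\qquad \mathcal E(w)=\tilde\mu(w\log w-w).$$

Among the $\bar\theta\in\Theta(K_1)$ satisfying

$$\Gamma_n(\bar\theta)<\inf_{\Theta(K_1)}\Gamma_n+K_4n^{-1/2},\tag{2.3}$$

let $\tilde\theta=(\tilde\beta,\tilde\lambda_0,\dots,\tilde\lambda_J)$ minimize $\mathcal E(e_{\bar\theta})$ to within $1/n$.

**Step 3.** Let $\tilde H\in\mathcal L^d$ solve

$$\tilde\mu(\tilde HGe_{\tilde\theta})=b\qquad\text{for all }G=x'b+\textstyle\sum_jg_j\in\mathcal L.\tag{2.4}$$

The solution exists and is bounded, by Lemma 4.1. With $P_n$ denoting the average over the third part, put

$$\check\beta=\tilde\beta+P_n\int_0^1\tilde H\,(dN-Ye_{\tilde\theta}\,dt).$$

In such integrals, functions of $(x,u)$ are evaluated at $(X,U(t))$.

The estimator $\hat\beta_n$ is the average of $\check\beta$ over the three cyclic rotations of the parts. The variance estimator is $\hat\Sigma_n=\tilde\mu(\tilde H\tilde H'e_{\tilde\theta})$. All approximate minimizers can be chosen from countable dense subsets, and all suprema reduce to countable ones, so the estimators are measurable.

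## 3. Main results

From now on $\theta$ is the true parameter. Let $\mathcal P(K)$ be the class of laws that satisfy the following three conditions.

**(C1)** $\theta\in\Theta(K)$, and $M(t)=N(t)-\int_0^tYe_\theta\,ds$ is a martingale.

**(C2)** $\mu\in\mathcal M$.

Condition (C1) is model (1.1) with independent censoring. Condition (C2) corresponds to the density bounds and the nonsingular information assumed by Huang (1999).

To state the third condition, extend $F\in L_2(D)$ by zero and let $\hat F(\xi)=\int F(u)e^{-i\xi'u}du$. Let $\xi_{(1)}\ge\xi_{(2)}$ be the two largest of the numbers $1+|\xi_0|,\dots,1+|\xi_J|$, and put

$$v(\xi)=\frac{\xi_{(2)}}{\xi_{(1)}^2}+\frac{\xi_{(2)}^2}{\xi_{(1)}^2+\xi_{(2)}^4}.$$

**(C3)** For all $F\in L_2(D)$,

$$E\Big(\int_0^1Y(t)F(U(t))\,dt\Big)^2\le K\int v(\xi)|\hat F(\xi)|^2d\xi.$$

Thus a rapidly oscillating function averages out along a typical path. The condition does not involve $X$. It holds in two nonparametric classes of processes. Below, Leb is Lebesgue measure and $\delta_1$ is the unit mass at 1.

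**Proposition 3.1.** *Condition* (C3) *holds, with $K$ depending only on $(K_0,J)$, in each of the following cases.*

(a) *$W$ is twice continuously differentiable on $[0,1]$, with $1/K_0\le|\dot W_j|\le K_0$ and $|\ddot W_j|\le K_0$. Given the path $\ddot W$, the law of $(W(0),\dot W(0),T)$ is at most $K_0\,\mathrm{Leb}\otimes\mathrm{Leb}\otimes(\mathrm{Leb}+\delta_1)$.*

(b) *$W$ is an Itô process with drift bounded by $K_0$. Its diffusion matrix $a_t=d[W]_t/dt$ has eigenvalues in $[1/K_0,K_0]$ and is itself an Itô process with coefficients bounded by $K_0$. The measures $P(W(t)\in\cdot\,,T\ge t)$, $0\le t\le1$, and $P(U(T)\in\cdot\,,T<1)$ have densities bounded by $K_0$.*

The first theorem is the expected analogue of Huang's information formula.

**Theorem 3.1.** *Under* (C1) *and* (C2)*, there are bounded $R^d$-valued functions $h_0^*,\dots,h_J^*$ that minimize $E\Delta|X-\sum_jh_j(U_j(T))|^2$. Let*

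$$l^*=\int_0^1\Big\{X-\sum_jh_j^*(U_j(t))\Big\}dM(t),\qquad I=E\,l^*l^{*\prime}.$$

*The eigenvalues of $I$ lie in $[1/C,C]$. For every $c\ne0$ there is a submodel $(P_\varepsilon)$ of* (1.1)*, with $\|dP_\varepsilon/dP-1\|_\infty=O(\varepsilon)$, in which the Cramér–Rao bound for $c'\beta$ is $c'I^{-1}c$.*

**Theorem 3.2.** *For all $n\ge12$ and all laws in $\mathcal P(K)$,*

$$E|\hat\beta_n-\beta|+E\max_{0\le j\le J}\sup_{0\le s\le1}\Big|\int_0^s(\tilde\lambda_j-\lambda_j)\Big|\le Cn^{-1/2}.$$

**Theorem 3.3.** *For every law in $\mathcal P(K)$,*

$$\sqrt n(\hat\beta_n-\beta)=n^{-1/2}\sum_{i=1}^nI^{-1}l_i^*+o_p(1)\to_dN(0,I^{-1}),\qquad \hat\Sigma_n=I^{-1}+o_p(1).$$

*Both $o_p(1)$ terms are uniform over the laws in $\mathcal P(K)$ whose $\lambda_j$ lie in any given compact subset of $L_2(0,1)$. The estimator does not depend on this subset.*

**Remark 3.1.** If a law satisfies (C1)–(C3) with a constant smaller than $K$, the submodels of Theorem 3.1 stay in $\mathcal P(K)$ for small $\varepsilon$. Hence no regular estimator has a smaller asymptotic variance than $\hat\beta_n$. Wald intervals based on $\hat\Sigma_n$ are asymptotically valid even when every $\lambda_j$ is nowhere continuous.

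The last theorem identifies the motion that is needed when the paths are straight. Let $Q$ be a compactly supported probability measure on $R^J$. Let $\mathcal P(Q,K)$ be the class of laws satisfying (C1) and (C2) under which $W(t)=A+Bt$ and the law of $(A,B,T)$ is at most $K\,\mathrm{Leb}\otimes Q\otimes(\mathrm{Leb}+\delta_1)$.

**Theorem 3.4.** *Let $R_n=\inf_{\hat\beta}\sup_{\mathcal P(Q,K)}E|\hat\beta-\beta|$.*

(a) *If every affine hyperplane has $Q$-measure zero, then $R_n\to0$ for every $K$.*

(b) *Otherwise $\inf_nR_n>0$ for all sufficiently large $K$.*

**Remark 3.2.** Part (b) covers time-independent covariates, for which $B=0$. It also covers age and calendar time, which advance at the same speed for all subjects. If $Q$ has a bounded density and its support avoids the coordinate hyperplanes, Proposition 3.1(a) applies, and estimation is root-$n$ and efficient.

## 4. Information bound calculation

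Fix $m\in\mathcal M$. Centered components are orthogonal under Lebesgue measure. The density bounds and (2.1) therefore give

$$C^{-1}|G|_2^2\le m(G^2)\le C|G|_2^2,\qquad G\in\mathcal L.\tag{4.1}$$

Let $\Pi_jF$ denote the density of the $u_j$-marginal of $F\,dm$.

**Lemma 4.1.** *Let $w(x,u)$ take values in $[1/R,R]$. Let $\ell(G)=c'b+\sum_j\int\psi_jg_j$, where the $\psi_j$ are bounded and have equal integrals. There is a unique $H=x'b_H+\sum_jh_j\in\mathcal L$ such that $m(HGw)=\ell(G)$ for all $G\in\mathcal L$. It satisfies*

$$h_j\,\Pi_jw=\psi_j-\Pi_j\{(H-h_j)w\}\tag{4.2}$$

*and $|H|_\infty\le C_R(|c|+\sum_j\|\psi_j\|_\infty)$.*

**Proof.** Because the integrals are equal, $\ell(G)$ does not depend on the representation of $G$. The Riesz theorem and (4.1) give $H$, with the stated bound for $|H|_2$. Testing against an arbitrary function of $u_j$ gives (4.2). Since $H-h_j$ does not depend on $u_j$, the last term of (4.2) is bounded by $C_R|H|_2$. Finally, $\Pi_jw\ge1/(KR)$. □

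The lemma applies in particular to $\ell(G)=m(GF)$ with $F$ bounded.

**Proof of Theorem 3.1.** Take $m=\mu$. Let $H^*\in\mathcal L_\infty^d$ solve

$$\mu(H^*Ge_\theta)=b,\qquad G\in\mathcal L,\tag{4.3}$$

and put $\Sigma=\mu(H^*H^{*\prime}e_\theta)$. Taking $G=H_i^*$ shows that $\Sigma$ is the matrix of coefficients of $x$ in $H^*$. Taking $G=x'c$ and using the Cauchy–Schwarz inequality gives $c'\Sigma c\ge|c|^2/C$. Lemma 4.1 bounds $\Sigma$ above.

Hence $\Sigma^{-1}H^*=x-\sum_jh_j^*$ with bounded $h_j^*$. By (4.3), this function is orthogonal in $L_2(\nu)$ to every additive function of $u$, because $d\nu=e_\theta\,d\mu$. It is therefore the required residual. The martingale isometry gives $I=\Sigma^{-1}$, and so

$$I^{-1}l^*=\int H^*dM.\tag{4.4}$$

For $H=c'H^*$ define

$$\frac{dP_\varepsilon}{dP}=\exp\Big\{\varepsilon\int H\,dN-\int Y(e^{\varepsilon H}-1)e_\theta\,dt\Big\}.$$

By Girsanov's theorem for counting processes, $N$ has intensity $Ye_\theta e^{\varepsilon H}$ under $P_\varepsilon$. This is of the form (1.1), with regression parameter $\beta+\varepsilon\Sigma c$. The score $\int H\,dM$ has variance $c'\Sigma c$. The Cramér–Rao bound is thus $(c'\Sigma c)^2/c'\Sigma c=c'I^{-1}c$. □

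We next need a nonlinear version of this projection. It is an information projection in the sense of Csiszár (1975). A function $g=x'b+\sum_jg_j\in\mathcal L_\infty$ equals $\log e_{\bar\theta}$ for the parameter given by

$$\bar\beta=b,\qquad \bar\lambda_0=e^{g_0}\prod_{j\ge1}\int e^{g_j},\qquad \bar\lambda_j=e^{g_j}\Big/\int e^{g_j}\quad(j\ge1).\tag{4.5}$$

**Lemma 4.2.** *Let $w$ take values in $[1/R,R]$. There is a unique $g\in\mathcal L_\infty$ such that*

$$m(Ge^g)=m(Gw)\qquad\text{for all }G\in\mathcal L.\tag{4.6}$$

*The corresponding parameter $\theta[w]$ belongs to $\Theta(\bar R)$, where $\bar R$ depends only on $(R,K,d,J)$. If $w_0,w_1$ are two such functions, the solution $g^z$ for $(1-z)w_0+zw_1$ is continuously differentiable in $z\in[0,1]$, and*

$$m(G\dot g^ze^{g^z})=m\{G(w_1-w_0)\},\qquad G\in\mathcal L.\tag{4.7}$$

**Proof.** Constants in this proof may depend on $R$. Two solutions satisfy $m\{(g-\bar g)(e^g-e^{\bar g})\}=0$, so they coincide.

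Next we bound any solution $g=\log e_{\bar\theta}$. By convexity it minimizes $m(e^g-wg)$, so this quantity is at most $m(1)$. Since $e^y-wy\ge|y|/R-C$, we obtain $m(|g|)\le C$. Lemma 4.1, with weight 1 and $\ell(G)=b_i$, gives $|\bar\beta_i|=|m(Hg)|\le C$.

By (4.6), $\bar\lambda_j\,\Pi_j(e_{\bar\theta}/\bar\lambda_j)=\Pi_jw$. The right side is bounded above and away from zero. The function $\Pi_j(e_{\bar\theta}/\bar\lambda_j)$ is within constant factors of $\prod_{k\ne j}\int\bar\lambda_k$. For $j=0$ this product is 1, so $\bar\lambda_0$ is bounded above and away from zero. The same then follows for each $j\ge1$.

For existence, suppose that $w_0$ has a solution $g^0$. Let $V(g)$ be the function given by Lemma 4.1 for the weight $e^g$ and $\ell(G)=m\{G(w_1-w_0)\}$. The difference $V(g)-V(\bar g)$ corresponds to the same weight and to $\ell(G)=m\{GV(\bar g)(e^{\bar g}-e^g)\}$. Thus $V$ is bounded and Lipschitz on bounded subsets of the Banach space $\mathcal L_\infty$.

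The equation $\dot g^z=V(g^z)$ therefore has a local solution starting from $g^0$. Integrating (4.7) shows that it satisfies (4.6) for $(1-z)w_0+zw_1$. The bound just proved lets us continue it to $z=1$. Starting from $w_0=1$ and $g^0=0$ gives existence for every $w$. □

Put $c_0=e^{-dK}K^{-J-1}$, so that $c_0\le e_\theta\le1/c_0$. Define $K_1$ as the constant $\bar R$ for $R=2/c_0$. Define $K_2$ as the constant $\bar R$ for $R=e^{dK_1}K_1^{J+1}$. Note that $\Theta(K)\subset\Theta(K_1)$.

Now take $m=\tilde\mu$ and define the weak distance

$$\varrho(\bar\theta,\theta)=|\bar\beta-\beta|+\max_j\sup_{\psi\in\Psi_j}\Big|\int\psi(\bar\lambda_j-\lambda_j)\Big|.$$

The next inequality has no second-order term, and it does not require $\bar\theta$ to be near $\theta$.

**Lemma 4.3.** *For a suitable $K_3$ and all $\bar\theta\in\Theta(K_1)$,*

$$\varrho(\bar\theta,\theta)\le C\sup_{H\in\mathcal U}|\tilde\mu\{H(e_{\bar\theta}-e_\theta)\}|.$$

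**Proof.** Let $\theta^z=\theta[(1-z)e_\theta+ze_{\bar\theta}]$. This path joins $\theta$ to $\bar\theta$ within $\Theta(K_2)$. Let $\chi$ be one of the functionals $\beta_i$ or $\int\psi\lambda_j$ with $\psi\in\Psi_j$, regarded as a function of $g$ through (4.5). Its derivative at $g^z$ in the direction $G=x'b+\sum_kg_k$ is

$$\begin{cases}b_i,&\chi=\beta_i,\\[2pt] \int\big(\psi-\int\psi\lambda_j^z\big)\lambda_j^zg_j,&\chi=\int\psi\lambda_j,\ j\ge1,\\[2pt] \int\psi\lambda_0^zg_0+\big(\int\psi\lambda_0^z\big)\sum_{k\ge1}\int\lambda_k^zg_k,&\chi=\int\psi\lambda_0.\end{cases}$$

In each case the derivative has the form $c'b+\sum_k\int\psi_k\lambda_k^zg_k$, where $\psi_k\in C\Psi_k$ and the $\psi_k\lambda_k^z$ have equal integrals. Let $H^z=x'b^z+\sum_kh_k$ represent it, as in Lemma 4.1, for the weight $e_{\theta^z}$. Then $|H^z|_\infty\le C$.

The rough factor $\lambda_k^z$ cancels from (4.2), leaving

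$$h_k=\frac{\psi_k-\Pi_k\{(H^z-h_k)e_{\theta^z}/\lambda_k^z\}}{\Pi_k(e_{\theta^z}/\lambda_k^z)}.$$

Both arguments of $\Pi_k$ are finite sums of terms $a(x)F(u_{-k})$, with $a$ as in (2.2) and $\|F\|_2\le C$. The numerator and denominator therefore belong to $C\Psi_k$, and the denominator is at least $1/C$. So $h_k$ has a version in $\mathcal U$ if $K_3$ is large enough.

By (4.7),

$$\frac d{dz}\chi(g^z)=\tilde\mu(H^z\dot g^ze^{g^z})=\tilde\mu\{H^z(e_{\bar\theta}-e_\theta)\}.$$

Integration over $z\in[0,1]$ completes the proof. □

## 5. Rate of convergence and asymptotic normality

In Sections 5.1 and 5.2 we assume (C1)–(C3). Write

$$\rho=\|\tilde\mu-\mu\|_*,\qquad \varrho=\varrho(\tilde\theta,\theta),\qquad \epsilon=|\tilde\beta-\beta|+\sum_j\|\tilde\lambda_j-\lambda_j\|_2.$$

Lemma A.2 gives $E\rho\le Cn^{-1/2}$. This is the only use of (C3).

### 5.1. Rate of convergence

**Lemma 5.1.** *The expectations of $\Gamma_n(\theta)$, $\Gamma_n(\tilde\theta)$ and $\varrho$ are at most $C(n^{-1/2}+E\rho)$.*

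**Proof.** Condition on the first part of the sample. Let $\sigma_i$ be independent random signs, and let $s_i$ be the values of $U_j(T)$ at the failures in the second part. Write $f_k(s_i,\cdot)$ for $f_k$ with $u_j=s_i$. Then

$$E\sup_{\|F\|_2\le1}\Big|\sum_i\sigma_i\int f_k(s_i,\cdot)F\Big|=E\Big\|\sum_i\sigma_if_k(s_i,\cdot)\Big\|_2\le K\sqrt n.$$

Constants and indicators satisfy a bound of the same order, by Doob's inequality. Since $\sum_k\gamma_k<\infty$, we get $E\sup_{\Psi_j}|\sum_i\sigma_i\psi(s_i)|\le C\sqrt n$.

The map $y\mapsto1/\max(y,1/K_3)$ is bounded and Lipschitz, and $4yz=(y+z)^2-(y-z)^2$. The contraction principle therefore extends the bound to $\mathcal U$. By symmetrization,

$$E\sup_{H\in\mathcal U}|(\nu_n-\nu)H|\le Cn^{-1/2}.\tag{5.1}$$

Since $\nu(H)=\mu(He_\theta)$, (2.2) gives the bound for $\Gamma_n(\theta)$. By (2.3), $\Gamma_n(\tilde\theta)\le\Gamma_n(\theta)+K_4n^{-1/2}$. By Lemma 4.3, $\varrho\le C\{\Gamma_n(\theta)+\Gamma_n(\tilde\theta)\}$. □

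**Lemma 5.2.** *Given the first two parts of the sample, the bias of $\check\beta$ is at most $C\epsilon(\varrho+\rho)$.*

**Proof.** Put $b=\beta-\tilde\beta$ and $q_j=\lambda_j-\tilde\lambda_j$, and let

$$r=e_\theta-e_{\tilde\theta}\Big(1+x'b+\sum_jq_j/\tilde\lambda_j\Big).$$

By (2.4), the conditional bias equals

$$\mu\{\tilde H(e_\theta-e_{\tilde\theta})\}-b=\tilde\mu(\tilde Hr)+(\mu-\tilde\mu)\{\tilde H(e_\theta-e_{\tilde\theta})\}.$$

Telescoping $e_\theta-e_{\tilde\theta}$ one factor at a time and applying (2.2) bounds the last term by $C\epsilon\rho$.

For the other term, expand

$$\begin{aligned}r={}&\{e^{x'\beta}-e^{x'\tilde\beta}(1+x'b)\}\prod_k\tilde\lambda_k+(e^{x'\beta}-e^{x'\tilde\beta})\sum_jq_j\prod_{k\ne j}\tilde\lambda_k\\&+e^{x'\beta}\sum_{|S|\ge2}\ \prod_{j\in S}q_j\prod_{k\notin S}\tilde\lambda_k,\end{aligned}$$

where $S\subset\{0,\dots,J\}$. The first line contributes at most $C|b|\epsilon\le C\varrho\epsilon$.

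In the second line, fix $S$ and one additive component of a coordinate of $\tilde H$. This component is bounded and depends on at most one coordinate of $u$. Choose $j\in S$ different from that coordinate. The integrand then has the form $q_j(u_j)a(x)F(u_{-j})$. Since $F$ contains another $q_k$, we have $\|F\|_2\le C\epsilon$. The integral is therefore $\int\psi q_j$ with $\psi\in C\epsilon\Psi_j$, and it is at most $C\epsilon\varrho$ in absolute value. □

**Proof of Theorem 3.2.** We have $\epsilon\le C$, and the summands in Step 3 are bounded. Lemmas 5.1 and 5.2 thus give the bound for $\check\beta$, and hence for $\hat\beta_n$. The second term in the theorem is at most $E\varrho$, because $\Psi_j$ contains the indicators $1_{(0,s]}$. □

### 5.2. Asymptotic normality and efficiency

It remains to show that $\epsilon\to_p0$. The difficulty is that $K_4$ is fixed, so the true parameter need not satisfy (2.3) with probability tending to one. We show that a nearby parameter does.

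**Lemma 5.3.** *For a suitable $K_4$, with probability tending to one uniformly over $\mathcal P(K)$,*

$$\mathcal E(e_{\tilde\theta})\le\mathcal E(e_\theta)+Cn^{-1/4}.$$

**Proof.** Let $\mathcal K$ be the absolutely convex hull of $\mathcal U$ and $\mathcal V$ its linear span. On $\mathcal V$, let $p_1$ be the gauge of $\mathcal K$, and put

$$p_2(H)=n^{1/4}\tilde\mu(H^2)^{1/2},\qquad L(H)=\nu_n(H)-\tilde\mu(He_\theta).$$

Let $Z$ be the supremum of $|(\nu_n-\nu)H|$ over $H\in\mathcal K$ with $p_2(H)<1$.

We use the concentration inequality of Bousquet (2002) in the following form. For an empirical process indexed by uniformly bounded functions with variances at most $\sigma^2$,

$$Z\le2EZ+C\sigma\sqrt{y/n}+Cy/n\quad\text{with probability at least }1-e^{-y}.$$

Given the first part of the sample, $EZ\le Cn^{-1/2}$ by (5.1). Also $\sigma^2\le Cn^{-1/2}$, by (4.1) applied to both $\mu$ and $\tilde\mu$. Taking $y=\sqrt n$ gives $Z\le Cn^{-1/2}$ with probability tending to one.

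On the same class of functions, (2.2) and (4.1) give

$$|(\mu-\tilde\mu)(He_\theta)|\le Cn^{-1/4}\rho=o_p(n^{-1/2}).$$

Consequently, with probability tending to one, $|L|\le Cn^{-1/2}(p_1+p_2)$ on $\mathcal V$.

On this event, apply the Hahn–Banach theorem to the diagonal of $\mathcal V\times\mathcal V$. It gives a decomposition $L=L_1+L_2$ into linear functionals with $|L_i|\le Cn^{-1/2}p_i$. By the Riesz theorem, $L_2(H)=\tilde\mu(H\zeta)$ for some $\zeta$ with $\tilde\mu(\zeta^2)\le Cn^{-1/2}$. Put

$$w=e_\theta+\zeta1\{|\zeta|\le c_0/2\}.$$

The discarded part of $\zeta$ has $L_1(\tilde\mu)$ norm at most $Cn^{-1/2}$. Hence

$$\sup_{H\in\mathcal U}|\nu_n(H)-\tilde\mu(Hw)|\le C_1n^{-1/2},$$

where $C_1$ does not depend on $K_4$.

By Lemma 4.2, $\theta^\dagger=\theta[w]$ belongs to $\Theta(K_1)$ and has $\Gamma_n(\theta^\dagger)\le C_1n^{-1/2}$. With $K_4=C_1+1$, it satisfies (2.3).

For positive functions $w$ and $\bar w$,

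$$\mathcal E(w)-\mathcal E(\bar w)=\tilde\mu\{w\log(w/\bar w)-w+\bar w\}+\tilde\mu\{(w-\bar w)\log\bar w\}.\tag{5.2}$$

The first term on the right is nonnegative. For $\bar w=e_{\theta^\dagger}$ the second vanishes, by (4.6). Thus

$$\mathcal E(e_{\tilde\theta})-1/n\le\mathcal E(e_{\theta^\dagger})\le\mathcal E(w)\le\mathcal E(e_\theta)+C\tilde\mu(|\zeta|),$$

and $\tilde\mu(|\zeta|)\le Cn^{-1/4}$. □

**Lemma 5.4.** *We have $\epsilon\to_p0$, with the uniformity stated in Theorem* 3.3.

**Proof.** Let $g=\log e_\theta$ and $\tilde g=\log e_{\tilde\theta}$. Apply (5.2) to the pair $(e_{\tilde\theta},e_\theta)$. Both functions are bounded above and away from zero, so the first term on the right is at least $\tilde\mu\{(\tilde g-g)^2\}/C$. By (4.1) and Lemma 5.3, with probability tending to one,

$$|\tilde g-g|_2^2\le Cn^{-1/4}+C|\tilde\mu\{(e_{\tilde\theta}-e_\theta)g\}|.$$

Replace each $\log\lambda_j$ in $g$ by its averages over $\lceil n^{1/4}\rceil$ equal intervals. The $L_2$ error tends to zero, uniformly over compact sets. The resulting function is a combination of $O(n^{1/4})$ members of $\mathcal U$ with bounded coefficients. The last term is therefore at most

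$$o(1)+Cn^{1/4}\{\Gamma_n(\tilde\theta)+\Gamma_n(\theta)\}=o_p(1).$$

Finally, (4.5) gives $\epsilon\le C|\tilde g-g|_2$. □

**Proof of Theorem 3.3.** Let $G=\tilde H_i-H_i^*$. Equations (2.4) and (4.3) give $\mu(H_i^*Ge_\theta)=\tilde\mu(\tilde H_iGe_{\tilde\theta})$. Using (2.2) and the boundedness of all components,

$$\mu(G^2e_\theta)=\mu(\tilde H_iGe_\theta)-\tilde\mu(\tilde H_iGe_{\tilde\theta})\le C(\epsilon+\rho).\tag{5.3}$$

The difference between a summand in Step 3 and the influence function (4.4) is

$$\int(\tilde H-H^*)\,dM+\int Y\tilde H(e_\theta-e_{\tilde\theta})\,dt.$$

By (5.3) and Lemma 5.4, its conditional second moment is $o_p(1)$. By Lemmas 5.1, 5.2 and 5.4, the conditional bias of $\check\beta$ is $o_p(n^{-1/2})$. Chebyshev's inequality now gives

$$\check\beta-\beta=P_nI^{-1}l^*+o_p(n^{-1/2}).$$

Averaging over the rotations gives the expansion, and the central limit theorem gives the limit. By (2.2) and (5.3), $\hat\Sigma_n-\mu(H^*H^{*\prime}e_\theta)=o_p(1)$. All of these bounds have the stated uniformity. □

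### 5.3. Straight paths

**Proof of Theorem 3.4(a).** At the end of the Appendix we show that (C3) holds with $v$ replaced by a constant multiple of

$$v_Q(\xi)=\int\frac{dQ(b)}{1+(\xi_0+b_1\xi_1+\cdots+b_J\xi_J)^2}.$$

Let $|\xi|\to\infty$ along a sequence whose directions converge. The integrand tends to zero outside at most one hyperplane, so $v_Q(\xi)\to0$.

Fourier transforms of the unit ball of $L_2(D)$ are bounded and equicontinuous. It follows that $\mathcal T$ is totally bounded for the seminorm $(\int v_Q|\hat F|^2)^{1/2}$. In Lemma A.2, define $\check\mu_k(F)$ instead as the sample mean at the nearest point of a finite net, and let the mesh decrease slowly. Then $E\rho\to0$ uniformly. Lemma 5.1 gives $E|\tilde\beta-\beta|\to0$ uniformly. □

**Proof of Theorem 3.4(b).** Among the affine subspaces charged by $Q$, take one of minimal dimension. Let $B$ have the law $Q$ conditioned on it. With $\dot U=(1,B)$, every relation $\omega'\dot U=0$ then has probability zero or one, and some nonzero relation has probability one.

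Choose such an $\omega$ with minimal support $S$. Every relation of probability one that is supported in $S$ is a multiple of $\omega$, since otherwise a linear combination would have smaller support.

Put $c=2\cdot4^{-|S|}$, $\beta_*=c/4$ and $V(\vartheta)=1+c\cos\vartheta$. For uniform $\vartheta$, $V$ has a continuous positive density on $(1-c,1+c)$. Hence there are continuous densities $p_0,p_1$, relative to the uniform law on the circle, such that

$$\text{the law of }V\text{ under }p_0\ =\ \text{the law of }e^{\beta_*}V\text{ under }p_1.\tag{5.4}$$

Indeed, we may take the common law to have any continuous density supported in $[1-c/2,1+c/2]$.

For $i\in\{0,1\}$ and a large frequency $\tau$, define $P_{i,\tau}$ as follows.

- The coordinates of $X$ are independent fair Bernoulli variables, and $B$ is independent of $(X,A)$.
- The intercept $A$ lies in a cube containing $u_{-0}-bu_0$ for all $u\in D$ and all $b$ in the support of $Q$. Given $X$, its density on this cube is proportional to $p_i(\vartheta)^{X_1}$, where $\vartheta=\tau\omega'U(0)$.
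- There is no censoring before time 1. The hazard is zero outside $D$, and in $D$ it is
$$e^{i\beta_*X_1}\prod_{j\in S}\{1+\tfrac12\cos(\tau\omega_jU_j(t))\}.$$

Here and in the rest of this proof, $i$ is the index of the hypothesis. The normalizing constant of the density of $A$, relative to the uniform law, tends to one as $\tau\to\infty$.

Let $f^x$ be the exposure density of $\{X=x\}$. These densities are uniformly bounded, $f^0$ is bounded away from zero, and each $\int f^x$ is bounded away from zero for large $\tau$. If $x$ is the $l$th unit vector, then $\mu(G^2)\ge\frac12b_l^2\int\min(f^0,f^x)$. This gives (2.1). So $P_{i,\tau}\in\mathcal P(Q,K)$ for some $K$ and all $\tau\ge\tau_0$.

Expand the product in the hazard into complex exponentials. By the choice of $\omega$, almost surely the only terms that do not oscillate in $t$ have frequency vectors $0$ and $\pm\tau\omega$. They sum to $V(\vartheta)$. The time spent at risk is an interval, of length $L$ say, so the integrals of the other terms tend to zero.

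Put $\varphi_j=\tau\omega_jU_j(T)$, so that $\sum_{j\in S}\varphi_j=\vartheta$. With respect to a fixed finite measure, one observation has the uniformly bounded density

$$p_i(\vartheta)^{X_1}\Big\{e^{i\beta_*X_1}\prod_{j\in S}(1+\tfrac12\cos\varphi_j)\Big\}^{\Delta}\exp\{-e^{i\beta_*X_1}V(\vartheta)L\}+o(1),$$

where the $o(1)$ holds almost everywhere as $\tau\to\infty$.

Fix $n$, and let $\tau$ be uniform on $[\tau_0,\tau_1]$ with $\tau_1\to\infty$. Consider the numbers $\omega_jU_j(T)$, $j\in S$, for the subjects who fail, together with $\omega'U(0)$ for the others. They have a joint density, so they are almost surely rationally independent. By Weyl's equidistribution theorem, the mixture density of the sample converges almost everywhere to a product of averages over independent uniform phases.

Given $\sum_j\varphi_j=\vartheta$ on the circle, the mean of $\prod_j(1+\frac12\cos\varphi_j)$ is $V(\vartheta)$. Each factor of the limit is therefore

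$$\frac1{2\pi}\int_0^{2\pi}p_i(\vartheta)^{X_1}\{e^{i\beta_*X_1}V(\vartheta)\}^\Delta\exp\{-e^{i\beta_*X_1}V(\vartheta)L\}\,d\vartheta.$$

By (5.4), this does not depend on $i$. By dominated convergence, the total variation distance between the two mixtures tends to zero. Their regression parameters differ by $\beta_*$, so $R_n\ge\beta_*/2$ for every $n$. □

## 6. Concluding remarks

Under (C1)–(C3), an unknown effect of a moving covariate behaves like a second baseline hazard. It needs no smoothness, its integral is estimable at the root-$n$ rate, and it costs only the information removed by projection. This remains true for any fixed number of such effects, although the constants depend on that number.

The results have several limits. The estimator uses the bound $K$, and Step 1 involves exponentially large nets. We have not shown that a spline partial likelihood estimator, or any polynomial-time procedure, has the same properties. The risk bound is uniform over the whole model, but the normal approximation is proved to be uniform only over compact sets of components. Proposition 3.1(a) excludes smooth paths that reverse direction. For singular slope laws that charge no hyperplane, Theorem 3.4 gives consistency but does not determine the rate.

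## Appendix: Technical lemmas

For $F\in L_2(D)$ put

$$\|F\|_v^2=\sum_{\xi\in\pi Z^{J+1}}v(\xi)|\hat F(\xi)|^2.$$

Let $\chi$ be smooth, equal to one on $D$, and supported in $(-\frac12,\frac32)^{J+1}$. Then $F$ is $\chi$ times its 2-periodic extension, so $\hat F(\eta)=2^{-J-1}\sum_\xi\hat F(\xi)\hat\chi(\eta-\xi)$. Also $v(\eta)\le C(1+|\eta-\xi|)^6v(\xi)$. The Cauchy–Schwarz inequality and the rapid decay of $\hat\chi$ give

$$\int v|\hat F|^2\le C\|F\|_v^2.\tag{A.1}$$

Let $\zeta_\xi$ be independent complex variables with independent standard normal real and imaginary parts. The Gaussian process $Z(F)=\mathrm{Re}\sum_\xi v(\xi)^{1/2}\zeta_\xi\hat F(\xi)$ has variance $\|F\|_v^2$. Boedihardjo (2024) gives general bounds for Gaussian tensors of this type. For our weight a direct argument suffices.

**Lemma A.1.** $E\sup_{F\in\mathcal T}Z(F)\le C$.

**Proof.** Give $\xi_j$ the scale $s_j=\lfloor\log_2(1+|\xi_j|)\rfloor$, and order the pairs $(s_j,j)$ lexicographically. The frequencies whose two largest pairs are $(a,j)>(b,k)$ form a product set, with at most $C2^a$ points on each side. On this block,

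$$v\le C2^{-a}\eta_{ab}^2,\qquad \eta_{ab}=2^{-|a-b|/2}+2^{-|a-2b|/2}.$$

Let $S_{jkab}$ be the supremum, over complex unit vectors $y_0,\dots,y_J$, of the sum of $\mathrm{Re}\{v(\xi)^{1/2}\zeta_\xi\prod_ly_l(\xi_l)\}$ over the block. Using nets of mesh $1/(2J+2)$, we see that it is at most twice the maximum of $\exp(C2^a)$ Gaussian variables, each of variance at most $C2^{-a}\eta_{ab}^2$. Hence

$$P(S_{jkab}>Cy\eta_{ab})\le\exp(-y2^a),\qquad y\ge1.$$

Summing over the blocks shows that $S^*=\sup S_{jkab}/\eta_{ab}$ has mean at most $C$.

Let $F=\prod_jg_j\in\mathcal T$, and let $t_{ja}$ be the $\ell_2$ norm of the Fourier coefficients of $g_j$ at scale $a$. Then $\sum_at_{ja}^2\le2$, and

$$|Z(F)|\le CS^*\sum_{j\ne k}\sum_{a,b}\eta_{ab}t_{ja}t_{kb}\le CS^*,$$

because $(\eta_{ab})$ has bounded row and column sums. □

**Lemma A.2.** *There is an estimator $\tilde\mu\in\mathcal M$, based on $n_1=n/3$ observations, such that $E\|\tilde\mu-\mu\|_*\le Cn^{-1/2}$ under* (C2) *and* (C3).

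**Proof.** We use the majorizing measure theorem [Talagrand (2014), Theorem 2.4.1]. For a centered Gaussian process with canonical distance $d$, it provides subsets $\mathcal T_s$ of the index set, of size at most $2^{2^s}$, with

$$\sup_F\sum_{s\ge0}2^{s/2}d(F,\mathcal T_s)\le CE\sup_FZ(F).$$

Since $\mathcal T$ is bounded, we may take $\mathcal T_0=\{0\}$. Let $F_s$ be a nearest point to $F$ in $\mathcal T_s$. By Lemma A.1,

$$\sup_{F\in\mathcal T}\sum_{s\ge0}2^{s/2}\|F-F_s\|_v\le C.\tag{A.2}$$

Fix $k$. By (C3) and (A.1), the variable $X^k\int YF(U)\,dt$ has mean $\mu(x^kF)$ and second moment at most $C_0^2\|F\|_v^2$, where $C_0$ does not depend on $k$.

Let $\bar s$ be the largest integer with $2^{\bar s+1}\le n_1$. For $1\le s\le\bar s$, estimate $\mu\{x^k(F_s-F_{s-1})\}$ by a median of the means of $q=2^{s+1}$ disjoint blocks of size $\lfloor n_1/q\rfloor$. By Chebyshev's inequality, one block mean has error greater than

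$$yC_0\|F_s-F_{s-1}\|_v\sqrt{q/n_1}$$

with probability at most $2/y^2$. The median does so with probability at most $2^q(2/y^2)^{q/2}$. There are at most $2^q$ differences at level $s$. For $y\ge8$, the probability that any of these bounds fails is therefore at most $\sum_{s\ge1}(32/y^2)^{2^s}\le Cy^{-4}$.

Let $\check\mu_k(F)$ be the sum of the medians. By (A.2), the omitted term satisfies $|\mu\{x^k(F-F_{\bar s})\}|\le Cn^{-1/2}$. Using (A.2) again and integrating over $y$,

$$E\sup_{F\in\mathcal T}|\check\mu_k(F)-\mu(x^kF)|\le Cn^{-1/2}.$$

Choose $\tilde\mu$ to minimize $\sum_k\gamma_k\sup_{\mathcal T}|m(x^kF)-\check\mu_k(F)|$ over $m\in\mathcal M$, to within $1/n$. Since $\mu\in\mathcal M$, the triangle inequality completes the proof. □

In the remaining proofs we take $F$ smooth and compactly supported in $D$. This suffices because both sides of (C3) are continuous in $L_2(D)$. Write $\eta=(\xi_1,\dots,\xi_J)$, and let $F^\sharp(t,\eta)$ be the Fourier transform in the last $J$ variables.

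**Proof of Proposition 3.1(a).** Write $W(t)=A+Bt+V(t)$, where $V$ is determined by $\ddot W$. Extend the path linearly to $[-1,2]$. Let $T_-$ be uniform on $[-1,0]$. Let $T_+=T$ if $T<1$, and let $T_+$ be uniform on $[1,2]$ otherwise. The new randomness is independent of the data.

The integral in (C3) equals $\int_{T_-}^{T_+}F(U)\,dt$. The domination assumption gives, for every $G\in L_2(R^{J+1})$,

$$EG(U(T_\pm))^2+E\int_{-1}^2G(U(t))^2dt\le C\|G\|_2^2.\tag{A.3}$$

Next let $\alpha(t)$ be any function of the path with $|\alpha|+|\dot\alpha|\le C$. We claim that

$$E\Big(\int_{T_-}^{T_+}\alpha\,G(U)\,dt\Big)^2\le C\int\frac{|\hat G(\xi)|^2}{1+|\eta|}\,d\xi.\tag{A.4}$$

The argument is that of the velocity averaging lemma of Golse, Lions, Perthame and Sentis (1988). After integration by parts and domination, it suffices to treat $\alpha=1$, a fixed interval and a fixed $V$, with $A$ integrated over $R^J$ and $B$ over $[-K_0,K_0]^J$. Plancherel's theorem in $A$ turns the left side into a multiple of

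$$\int d\eta\int db\ \Big|\int G^\sharp(t,\eta)e^{i\eta'V(t)}e^{it\,b'\eta}\,dt\Big|^2.$$

The variable $b'\eta$ has density at most $C/|\eta|$. Plancherel's theorem in $t$ gives the required bound for $|\eta|\ge1$. The Cauchy–Schwarz inequality gives it for $|\eta|<1$. This proves (A.4).

Decompose $F=F_{\rm low}+\sum_{j=0}^J\partial_jG_j$. Here $\hat F_{\rm low}$ is the restriction of $\hat F$ to $|\xi|_\infty\le1$. Outside this cube, $\hat G_j=\hat F/(i\xi_j)$ where $|\xi_j|$ is the largest coordinate, and $\hat G_j=0$ elsewhere. The term $F_{\rm low}$ is controlled by (A.3). For the others,

$$\partial_jG_j(U)=\frac1{\dot U_j}\frac d{dt}G_j(U)-\sum_{k\ne j}\frac{\dot U_k}{\dot U_j}\,\partial_kG_j(U).$$

By integration by parts and (A.3), the first term contributes at most $C\int|\hat F|^2/\xi_{(1)}^2$. On the support of $\hat G_j$ we have $|\xi_k|\le\xi_{(2)}\le1+|\eta|$ for $k\ne j$. By (A.4), the remaining terms contribute at most $C\int|\hat F|^2\xi_{(2)}/\xi_{(1)}^2$. □

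**Proof of Proposition 3.1(b).** We use the Itô–Tanaka device, as in Flandoli, Gubinelli and Priola (2010), with frozen coefficients. Let $a$ be a symmetric matrix with eigenvalues in $(1/(2K_0),2K_0)$. Put $\kappa_a=1+\eta'a\eta/2$ and $\kappa=1+|\eta|^2$. Define $\varphi(u;a)$ by

$$\varphi^\sharp(t,\eta;a)=-\int_t^\infty e^{-\kappa_a(s-t)}F^\sharp(s,\eta)\,ds.$$

Then $\partial_t\varphi+\frac12\mathrm{tr}(a\nabla^2\varphi)-\varphi=F$, where $\nabla$ acts on the last $J$ variables. Also $\varphi=0$ for $t\ge1$, and $\hat\varphi=\hat F/(i\xi_0-\kappa_a)$.

Each derivative of $1/(i\xi_0-\kappa_a)$ with respect to $a$ is bounded by a constant times $(\xi_0^2+\kappa^2)^{-1/2}$. Put

$$\Phi(u)=\sup_a\sum_{|l|\le2}\big(|\partial_a^l\varphi|+|\partial_a^l\nabla\varphi|\big),\qquad \Lambda=\int\frac{\kappa}{\xi_0^2+\kappa^2}|\hat F(\xi)|^2d\xi.$$

Sobolev embedding in the variable $a$, followed by Plancherel's theorem, gives $\|\Phi\|_2^2\le C\Lambda$.

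Since $F$ vanishes for negative times,

$$\varphi^\sharp(0,\eta;a)=-\int e^{-\kappa_a|s|}F^\sharp(s,\eta)\,ds=-\frac1\pi\int\frac{\kappa_a}{\xi_0^2+\kappa_a^2}\hat F(\xi)\,d\xi_0.$$

This kernel and its derivatives in $a$ are bounded by multiples of $\kappa/(\xi_0^2+\kappa^2)$, whose integral over $\xi_0$ is $\pi$. The Cauchy–Schwarz inequality and Sobolev embedding give $\|\sup_a|\varphi(0,\cdot\,;a)|\|_2^2\le C\Lambda$.

Apply Itô's formula to $\varphi(U(t);a_t)$. It expresses $\int_0^TF(U)\,dt$ as two boundary terms, plus ordinary and stochastic integrals whose integrands are bounded by $C\Phi(U(t))$. The terminal term vanishes when $T=1$. By the density assumptions and the Itô isometry, the second moment is at most $C\Lambda$.

Finally, $\kappa$ is comparable to $\xi_{(2)}^2$ when $|\xi_0|$ is the largest coordinate, and to $\xi_{(1)}^2$ otherwise. In both cases $\kappa/(\xi_0^2+\kappa^2)\le Cv(\xi)$. □

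**The inequality used for Theorem 3.4(a).** Define $T_\pm$ as above, and define $G_b$ by $\hat G_b=\hat F/\{1+i(\xi_0+b'\eta)\}$. Along a straight path with slope $B$,

$$F(U)=G_B(U)+\frac d{dt}G_B(U).$$

Integrate from $T_-$ to $T_+$ and use the domination of the law of $(A,B,T)$. The second moment is at most $C\int\|G_b\|_2^2\,dQ(b)$, which is a constant multiple of $\int v_Q|\hat F|^2$. □

## References

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Ann. Statist.* **10** 1100–1120.

Bartl, D. and Mendelson, S. (2025). Uniform mean estimation via generic chaining. arXiv:2502.15116.

Begun, J. M., Hall, W. J., Huang, W.-M. and Wellner, J. A. (1983). Information and asymptotic efficiency in parametric–nonparametric models. *Ann. Statist.* **11** 432–452.

Boedihardjo, M. T. (2024). Injective norm of random tensors with independent entries. arXiv:2412.21193.

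Borwein, J. M. and Lewis, A. S. (1991). Convergence of best entropy estimates. *SIAM J. Optim.* **1** 191–205.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334** 495–500.

Carlier, G. and Laborde, M. (2020). A differential approach to the multi-marginal Schrödinger system. *SIAM J. Math. Anal.* **52** 709–717.

Cox, D. R. (1972). Regression models and life-tables. *J. Roy. Statist. Soc. Ser. B* **34** 187–220.

Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* **3** 146–158.

Efron, B. (2002). The two-way proportional hazards model. *J. Roy. Statist. Soc. Ser. B* **64** 899–909.

Flandoli, F., Gubinelli, M. and Priola, E. (2010). Well-posedness of the transport equation by stochastic perturbation. *Invent. Math.* **180** 1–53.

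Golse, F., Lions, P.-L., Perthame, B. and Sentis, R. (1988). Regularity of the moments of the solution of a transport equation. *J. Funct. Anal.* **76** 110–125.

González-Sanz, A. and Hundrieser, S. (2023). Weak limits for empirical entropic optimal transport: beyond smooth costs. arXiv:2305.09745.

Hiabu, M., Mammen, E., Martínez-Miranda, M. D. and Nielsen, J. P. (2021). Smooth backfitting of proportional hazards with multiplicative components. *J. Amer. Statist. Assoc.* **116** 1983–1993.

Huang, J. (1999). Efficient estimation of the partly linear additive Cox model. *Ann. Statist.* **27** 1536–1563.

Huang, J. Z., Kooperberg, C., Stone, C. J. and Truong, Y. K. (2000). Functional ANOVA modeling for proportional hazards regression. *Ann. Statist.* **28** 961–999.

Lang, J., Liu, Y. and Qin, J. (2024). Efficient estimation of partially linear additive Cox models and variance estimation under shape restrictions. arXiv:2407.06532.

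Linton, O. B., Nielsen, J. P. and van de Geer, S. (2003). Estimating multiplicative and additive hazard functions by kernel methods. *Ann. Statist.* **31** 464–492.

Rigollet, P. and Stromme, A. J. (2025). On the sample complexity of entropic optimal transport. *Ann. Statist.* **53** 61–90.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* **18** 925–938.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* **16** 285–319.

Sasieni, P. (1992). Non-orthogonal projections and their application to calculating the information in a partly linear Cox model. *Scand. J. Statist.* **19** 215–233.

Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes.* Springer, Heidelberg.

van den Berg, G. J., Janys, L., Mammen, E. and Nielsen, J. P. (2014). A general semiparametric approach to inference with marker-dependent hazard rate models. IZA Discussion Paper 8339.

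Zhong, Q., Mueller, J. and Wang, J.-L. (2022). Deep learning for the partially linear Cox model. *Ann. Statist.* **50** 1348–1375.
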